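\documentclass[onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Vio}{Vio}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}

\title{Preconditioned State Augmented Constrained Reinforcement Learning: Overcoming the Cost of Policy Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State augmented constrained reinforcement learning trains one policy for each Lagrange multiplier and lets dual dynamics choose among them during execution. Its known guarantee is asymptotic, gives optimality only in expectation and up to a step size error, and needs rollouts with little or no bias. We drop the last requirement and ask only that the Lagrangian rewards have bias span at most $H$. In this setting, a two-state example shows that dual gradient descent loses order $T^{2/3}$ over $T$ steps, whatever its step size and epoch length. We replace it with dual dynamics whose preconditioner is built from iterated sums of the constraint slacks. With the same trained policies, no model, and $m$ constraints, regret and violation are $O(\sqrt{mHT}\log(mT/\delta))$ with probability $1-\delta$ on general state spaces. Up to the logarithm, no agent can improve the dependence on $H$ and $T$, even if it knows the model. Repeated execution yields trajectories that are almost surely feasible and exactly optimal.
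\end{abstract}

\section{Introduction}

An autonomous agent often has to maximize one long-run reward while holding several others above given levels. This is the problem of constrained reinforcement learning (CRL) \cite{altman,zerogap}. Calvo-Fullana, Paternain, Chamon and Ribeiro \cite{acrl} showed that no fixed weighting of the rewards solves it in general. Their remedy, called A-CRL, trains a policy $\pi(\lam)$ for every multiplier $\lam$ and switches among these policies as dual gradient descent moves $\lam$. Their main theorem states that the trajectory is almost surely feasible in the limit, and that its expected average reward is within a multiple of the step size of the optimum.

That theorem assumes that a finite rollout of $\pi(\lam)$ is an unbiased sample of its long-run rewards. In effect, switching policies is free. An agent that monitors several regions, however, has to travel between them. This paper starts from the following observation:
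\begin{description}
\item[(O1)] When switching is not free, A-CRL can lose order $T^{2/3}$ in $T$ steps under every tuning (Proposition~\ref{prop:acrl}).
\end{description}
Short epochs waste time on switches. Long epochs make the multiplier either overshoot or converge slowly. Some loss is due to the problem and not to the algorithm:
\begin{description}
\item[(O2)] If transients last $H$ steps, every agent can be made to lose order $\sqrt{HT}$, and the worst-case loss grows polynomially with the number $m$ of constraints (Proposition~\ref{prop:lower}).
\end{description}
It is natural to ask whether an agent that can only select among Lagrangian maximizers is confined to the slower of these two rates. Our main contribution shows that it is not:
\begin{description}
\item[(C1)] We give dual dynamics under which regret and violation are of order $\sqrt{mHT}\log(mT/\delta)$ with probability $1-\delta$, with no unbiasedness or mixing hypothesis (Theorem~\ref{thm:main}).
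\end{description}
Exact almost sure optimality and zero violation at a finite horizon follow (Corollaries~\ref{cor:as} and~\ref{cor:zero}). Behind (C1) is a technical contribution:
\begin{description}
\item[(C2)] We construct a preconditioner from the absolute value of a nonsymmetric matrix of iterated sums. It is large enough to stabilize long epochs, yet the slack it lets accumulate is bounded in terms of the dual regret itself (Lemmas~\ref{lem:stab} and~\ref{lem:self}).
\end{description}

\subsection{Related Work}

State augmentation has been extended to wireless resource allocation \cite{navid} and to multi-agent problems \cite{agorio1,agorio2,amaya}. These works keep first-order dual updates. Biased rollouts are considered in \cite[Theorem 3]{acrl}, under a growth condition on the dual function and with a further optimality gap. Steering among scalarized policies goes back to approachability in Markov systems \cite{shimkin,mannor}, where almost sure convergence is proved under recurrence conditions. The main novelty here is therefore the rate, together with the hypothesis under which it holds.

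Rates have mostly been studied for agents that also learn the model. Cheung \cite{cheung} identified the conflict between switching and balancing. His method, which switches among scalarized policies, has regret $\tilde O(\sqrt T)$ for smooth objectives and $\tilde O(T^{2/3})$ for nonsmooth ones, the class that contains exact constraint penalties. For weakly communicating constrained problems, \cite{chen,ghosh} reach $\tilde O(\sqrt T)$ with computationally inefficient planning, and the primal-dual method of Yu, Baek and Lee \cite{yu1} reaches $\tilde O(T^{2/3})$. Yu, Bae and Lee \cite{yu2} trace the latter exponent to the moving multiplier. They obtain $\tilde O(\sqrt T)$ efficiently by giving up Lagrangian policies and planning in an estimated model whose state includes the accumulated violation. Their result is for finite spaces and one constraint. It needs an optimal stationary policy of the constrained problem, and scales with the bias spans of that policy.

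Those papers pay for learning, whereas we take the trained policies as given, as \cite{acrl} does. Our theorem thus does not contain theirs. It removes the loss caused by the moving multiplier, on general spaces, for any number of constraints, and whether or not an optimal stationary policy exists. We know of no earlier $\tilde O(\sqrt T)$ guarantee for executing Lagrangian maximizers under a span bound alone.

Several of our tools are borrowed. The determinant potential is that of the online Newton step \cite{ons}, matrix square roots appear in AdaGrad \cite{adagrad}, and updating when a determinant doubles is from \cite{abbasi}. Sakaue et al.\ \cite{sakaue} showed, in inverse optimization, that a second-order regret bound closes on itself when the linearized losses have one sign; see also \cite{cai}. We use the same principle, although here the sign holds only on average and the bound is needed against every multiplier. Our stopping test is an accuracy certificate in the spirit of \cite{nemirovski}, our shrinking stages are inspired by \cite{jain}, and constraint tightening is standard \cite{mahdavi}.

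\section{Constrained Reinforcement Learning}

Consider a Markov decision process (MDP) with Borel state and action spaces $\calS$ and $\mathcal A$, transition kernel $p$, measurable rewards $r_0,\dots,r_m$, and thresholds $c_1,\dots,c_m$. Let $\mathcal P$ be either the stationary policies or all history-dependent policies, evaluated from a fixed state. With $V_i(\pi)\triangleq\liminf_{T}\frac1T\E_\pi\sum_{t<T}r_i(s_t,a_t)$, the problem is
\begin{equation}
P^\star\triangleq\sup_{\pi\in\mathcal P}\ V_0(\pi)\quad\text{s.t.}\quad V_i(\pi)\ge c_i,\quad i=1,\dots,m. \tag{P-CRL}
\end{equation}
Write $g\triangleq(r_i-c_i)_{i=1}^m$ for the slack vector, $g_t\triangleq g(s_t,a_t)$, and $r_\lam\triangleq r_0+\lam^\top g$. The dual function and dual value are given by
\[
V(\pi,\lam)\triangleq\liminf_{T\to\infty}\frac1T\E_\pi\sum_{t<T}r_\lam(s_t,a_t),\qquad
d(\lam)\triangleq\sup_{\pi\in\mathcal P}V(\pi,\lam),\qquad
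D^\star\triangleq\inf_{\lam\ge0}d(\lam).
\]
Weak duality gives $D^\star\ge P^\star$. We evaluate a trajectory by its regret and its violation,
\[
\Reg(T)\triangleq TD^\star-\sum_{t<T}r_0(s_t,a_t),\qquad
\Vio(T)\triangleq\Big\|\Big[-\sum_{t<T}g_t\Big]_+\Big\|.
\]
Norms are Euclidean for vectors and spectral for matrices. An upper bound on $\Reg(T)$ also bounds the regret against $P^\star$, so we never need strong duality.

Training supplies a stochastic kernel $\pi(s,\lam)$, defined for $s\in\calS$ and $\lam$ in the set $\Lambda\triangleq\{\lam\ge0:\|\lam\|\le L\}$. A-CRL starts from $\lam_0=0$, runs $\pi(\lam_k)$ for $T_0$ steps, and sets
\begin{equation}\label{eq:acrl}
\lam_{k+1}=\Big[\lam_k-\frac{\eta}{T_0}\sum_{t=kT_0}^{(k+1)T_0-1}g_t\Big]_+ .
\end{equation}
We keep the training and replace \eqref{eq:acrl} by Algorithm~\ref{alg}, described in Section~\ref{sec:alg}. Like \eqref{eq:acrl}, it chooses multipliers from the observed slacks alone.

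\begin{theorem}\label{thm:main}
Suppose that the following hold.
\begin{description}
\item[(A1)] $d(\lam^\star)=D^\star$ for some $\lam^\star\ge0$ with $\|\lam^\star\|\le L/2$.
\item[(A2)] $|r_0|\le B_0$ and $\|g\|\le B$. We write $b\triangleq2(B_0+LB)$.
\item[(A3)] There are $H\ge b$ and $\eps\in[0,b]$ with the following property. For all $\lam,\mu\in\Lambda$ there are measurable $h_{\lam,\mu},h_\mu:\calS\to[0,H]$ such that for every $s$, with $a\sim\pi(s,\mu)$ and $s'\sim p(\cdot\mid s,a)$,
\begin{align}
\E\big[r_\lam(s,a)+h_{\lam,\mu}(s')\big]&\le d(\lam)+\eps+h_{\lam,\mu}(s),\label{eq:up}\\
\E\big[r_\mu(s,a)+h_{\mu}(s')\big]&\ge d(\mu)-\eps+h_{\mu}(s).\label{eq:low}
\end{align}
\end{description}
For $T\ge1$ and $\delta\in(0,1)$, let
\[
\ell\triangleq\log_2\frac{4mT}{\delta},\qquad \Delta_T\triangleq\kappa\big(\ell\sqrt{mbHT}+\eps T\big),
\]
where $\kappa$ is an absolute constant. From any initial state, with probability at least $1-\delta$, the trajectory of Algorithm~\ref{alg} satisfies
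\begin{equation}\label{eq:main}
|\Reg(T)|+L\Vio(T)\le\Delta_T
\qquad\text{and}\qquad
\frac1T\sum_{t=1}^T\big(|\Reg(t)|+L\Vio(t)\big)\le\Delta_T .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Hypothesis (A1) is weaker than the strict feasibility assumed in \cite{acrl}. If some policy has $V_i-c_i\ge C>0$ for all $i$, then $d(\lam)\ge C\|\lam\|_1-B_0$ while $d(0)\le B_0$. Since $d$ is $B$-Lipschitz, it has a minimizer, and
\begin{equation}\label{eq:slater}
\|\lam^\star\|_1\le2B_0/C .
\end{equation}
Hypothesis (A2) is boundedness; a bound on each slack gives one on $\|g\|$ after multiplication by $\sqrt m$. Hypothesis (A3) says that, up to a transient $H$ and an error $\eps$ per step, no trained policy earns more than $d(\lam)$ and $\pi(\lam)$ earns that much. It holds for policies that are greedy for the Bellman equation, and it also follows from unbiased rollouts (Section~\ref{sec:hyp}).

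The first consequence has the form of the main theorem of \cite{acrl}, with the expectation and the optimality gap removed. The second makes feasibility exact at a finite horizon. Both are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:as}
Assume (A1) and (A2), and that (A3) holds for each $\eps\in(0,b]$ with a known $H(\eps)$. Run Algorithm~\ref{alg} on consecutive blocks of $j^2$ steps, $j=1,2,\dots$, with $\delta_j=(j+1)^{-2}$ and with $\eps_j\to0$ so slowly that $H(\eps_j)=O(j)$. Then, almost surely,
\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}r_i(s_t,a_t)\ge c_i\quad(i=1,\dots,m),\qquad
\lim_{T\to\infty}\frac1T\sum_{t<T}r_0(s_t,a_t)=D^\star\ge P^\star .
\]
\end{corollary}

\begin{corollary}\label{cor:zero}
Assume (A2), (A3), strict feasibility with margin $C$, and $L\ge8B_0/C$. Suppose that $\zeta\triangleq2\Delta_T/(LT)\le C/2$. Run Algorithm~\ref{alg} with thresholds $c_i+\zeta$ and with $B_0$, $B$ and $H$ doubled. With probability at least $1-\delta$, the original problem has $\Vio(T)=0$ and $\Reg(T)\le3\Delta_T$.
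\end{corollary}

Theorem~\ref{thm:main} has limits. The square-root bound holds at the announced horizon and on average over earlier times; we do not prove it at all times simultaneously. The algorithm takes $H$ and $\eps$ as inputs. The numerical constants are large and have not been optimized.

\subsection{Preconditioned Dual Dynamics}\label{sec:alg}

We first change units. Replace $r_0$, $g$, $\lam$, $H$ and $\eps$ by $r_0/b$, $2Lg/b$, $\lam/(2L)$, $H/b$ and $\eps/b$. This divides $r_\lam$, $d$, and both sides of \eqref{eq:main} by $b$. In this subsection and in Appendix~\ref{app:main} we may therefore assume
\begin{equation}\label{eq:units}
b=1,\quad L=\tfrac12,\quad \|g\|\le1,\quad |r_\lam|,\,|d(\lam)|\le\tfrac12\ \text{ on }\Lambda,\quad H\ge1,\quad\eps\le1 .
\end{equation}
Then $\Lambda$ has diameter at most one and $d$ is $1$-Lipschitz.

Execution is divided into \emph{stages}, and each stage into \emph{epochs}. A stage that begins with $N$ steps remaining has epoch length, maximum number of epochs, and error scale
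\begin{equation}\label{eq:param}
\tau=\Big\lceil\frac1\ell\sqrt{\frac{HN}{m}}\Big\rceil,\qquad K=\lfloor N/\tau\rfloor,\qquad U=HK+m\tau\ell^2+\eps N .
\end{equation}
Time is counted from the start of the stage. During epoch $k$, that is, for $k\tau\le t<(k+1)\tau$, the agent runs $\pi(\lam_k)$ and records
\begin{equation}\label{eq:Y}
e_t=\frac1\tau\Big(\sum_{t'=k\tau}^{t-1}g_{t'}+\frac{g_t}2\Big),\qquad
G_k=\sum_{t=k\tau}^{(k+1)\tau-1}g_t,\qquad
Y_k=\sum_{t=k\tau}^{(k+1)\tau-1}e_tg_t^\top .
\end{equation}
The vector $G_k$ is the statistic used in \eqref{eq:acrl}. The matrix $Y_k$ also retains the order in which the slacks arrived. After $n$ epochs the agent can evaluate the certificate
\begin{equation}\label{eq:cert}
\Gamma_n\triangleq\max_{u\in\Lambda}R_n(u),\qquad R_n(u)\triangleq\sum_{k<n}G_k^\top(\lam_k-u).
\end{equation}
For a square matrix $J$ we write $|J|\triangleq(J^\top J)^{1/2}$.

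\begin{algorithm}[h]
\caption{Preconditioned Execution Phase}\label{alg}
\begin{algorithmic}[1]
\Require Policy $\pi(s,\lam)$, horizon $T$, confidence $\delta$, bounds $H$ and $\eps$
\State $N\gets T$
\While{$N\ge16mH\ell^2$}
 \State Set $\tau,K,U$ by \eqref{eq:param}; \ $\Psi(u)\gets\frac\tau2\|u\|^2$, \ $M\gets\tau I$, \ $S\gets0$, \ $J\gets0$, \ $z\gets0$, \ $k\gets0$
 \Repeat
  \State $\lam_k\gets\argmin_{u\in\Lambda}\ S^\top u+\Psi(u)$
  \State Run $\pi(\lam_k)$ for $\tau$ steps and form $G_k,Y_k$ by \eqref{eq:Y}
  \State $S\gets S+G_k$, \ $J\gets J+Y_k$, \ $z\gets z+Y_k\lam_k$, \ $k\gets k+1$
  \If{$\tr(M^{-1}|J|)\ge2$}\label{line:test}
   \State $\nu\gets$ the minimizer of $\|Ju-z\|$ over $u\in\Lambda$ of least norm
   \State $\Psi(u)\gets\Psi(u)+\frac14(u-\nu)^\top|J|(u-\nu)$, \ $M\gets M+\frac12|J|$, \ $J\gets0$, \ $z\gets0$
  \EndIf
 \Until{$k=K$, or both $k\ge K/2$ and $\Gamma_k\le1600\,U$}
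 \State $N\gets N-k\tau$
\EndWhile
\State Run $\pi(0)$ for the remaining $N$ steps
\end{algorithmic}
\end{algorithm}

The function $\Psi$ is a quadratic with Hessian $M$, so the memory consists of $O(m^2)$ numbers. An epoch requires one matrix square root and a bounded number of convex quadratic problems in $m$ variables. None of this depends on $\calS$ or $\mathcal A$, and the policy still receives only the pair $(s_t,\lam_k)$.

\section{Discussions and Implications}

\subsection{Unbiased Rollouts and the Bellman Equation}\label{sec:hyp}

Two familiar conditions imply (A3).

\begin{proposition}\label{prop:hyp}
Let (A2) hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose that for each $\lam\in\Lambda$ the equation $d(\lam)+h_\lam(s)=\sup_a\{r_\lam(s,a)+\E[h_\lam(s')\mid s,a]\}$ has a measurable solution of span at most $H$, and that $\pi(s,\lam)$ attains the supremum within $\eps$ in expectation. Then \eqref{eq:up} and \eqref{eq:low} hold.
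\item Suppose that $V(\pi(\mu),\mu)=d(\mu)$ and that, from every initial state, $\frac1{T_0}\E_{\pi(\mu)}\sum_{t<T_0}r_\lam(s_t,a_t)$ is within $\eps$ of $V(\pi(\mu),\lam)$, for all $\lam,\mu\in\Lambda$. Then \eqref{eq:up} and \eqref{eq:low} hold with $H=bT_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

Part (i) covers every finite communicating MDP, with $H$ equal to $b$ times the diameter \cite{puterman,regal}. The policies may be periodic, have several recurrent classes, and break ties arbitrarily.

Part (ii) with $\eps=0$ is the unbiasedness hypothesis of \cite[Theorem 1]{acrl}, read as holding from any state at which an epoch might begin. Read in the same way, the vanishing bias hypothesis of \cite[Theorem 3]{acrl} gives part (ii) for every $\eps>0$. Corollary~\ref{cor:as} thus applies in the setting of both theorems, and it does not use the growth condition of the second.

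\subsection{The Cost of Policy Switching}

A better analysis of \eqref{eq:acrl} could not have produced Theorem~\ref{thm:main}, as a small example shows.

\begin{example}[\textit{Costly Switching}]\label{ex}
The states are $\pm1$ and the actions are $\pm1,\pm2$. The next state is $\sign(a)$. There is one constraint, with $r_1=a$ and $c_1=0$. For a parameter $\rho\in(0,1/8]$, the objective is
\[
r_0(s,a)=-a-\rho\,\mathbb I(|a|=2)-\mathbb I(\sign(a)\ne s).
\]
For every $\lam\ge0$, the policy $\pi(\lam)$ plays a positive action if and only if $\lam\ge1$, and an action of magnitude two if and only if $|\lam-1|>\rho$.
\end{example}

Here $d(\lam)=\max\{|\lam-1|,\,2|\lam-1|-\rho\}$. The Bellman equation is solved by the indicator that $s$ is the sign played by $\pi(\lam)$, and $\pi(\lam)$ is greedy. Hence (A1)--(A3) hold with $L=2$, $b=H=16$ and $\eps=0$. Policies that switch rarely between the actions $\pm1$ show that $P^\star=D^\star=0$.

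\begin{proposition}\label{prop:acrl}
Let $T\ge512$ and $\rho=T^{-1/3}$ in Example~\ref{ex}. For every $\eta>0$ and $T_0\ge1$, the dynamics \eqref{eq:acrl} give $[\Reg(T)]_++\Vio(T)\ge T^{2/3}/4$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

On the same instance and with the same policies, Algorithm~\ref{alg} loses $O(\sqrt T\log T)$.

\subsection{Limits That Apply to Every Agent}

The next result concerns arbitrary history-dependent policies that know the model. Its second part is a monitoring problem with travel times, modeled on examples in \cite{acrl,cheung}.

\begin{proposition}\label{prop:lower}
For every integer $n\ge1$ there are strictly feasible problems with $P^\star=D^\star$ that satisfy (A1)--(A3) with $L=1$, $b\le6$, $H\le12n$ and $\eps=0$, and have the following properties.
\begin{enumerate}[label=(\roman*)]
\item For $m=1$ and $T\ge n$, every policy has $\Reg(T)+\Vio(T)\ge\sqrt{nT}/3$ with probability at least $3/32$.
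\item For any given $m\ge4$, every trajectory has $\Reg(T)+\Vio(T)\ge\frac14\min\{mn,\,T/\sqrt m\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

By (i), the factor $\sqrt{HT}$ in Theorem~\ref{thm:main} cannot be improved. At $T=m^{3/2}n$, the bound in (ii) equals $\frac14m^{1/4}\sqrt{nT}$. The best exponent $\alpha$ in a guarantee of the form $\tilde O(m^\alpha\sqrt{HT})$ therefore lies in $[1/4,1/2]$. We have not determined it.

\subsection{The Role of the Iterated Sums}

We close with an informal account of the proof. Away from the boundary of $\Lambda$, the multiplier solves $S=-\nabla\Psi(\lam_k)$. A stiff $\Psi$ prevents overshoot, but it may also let the accumulated slack $S$ grow. The matrix $|J|$ serves both needs.

On one hand, $Y_k+Y_k^\top=G_kG_k^\top/\tau$. This makes $|J|$ as stiff, up to a logarithm, as the matrix of the online Newton step. On the other hand, $|J|v$ and $Jv$ have the same norm. The size of $\nabla\Psi(u)$ is therefore governed by sums of the vectors $e_t\,(r_u-r_{\lam_k})(s_t,a_t)$. The weights $e_t$ vary slowly and, apart from the small term $g_t/(2\tau)$, depend only on the past. Sums of this kind are what (A3) controls. With the outer product $G_kG_k^\top$ the weights would depend on the rest of the epoch, and our argument would not apply.

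\section{Conclusions}

Policies trained for the Lagrangian are enough to solve CRL at the optimal rate in the horizon and the bias span, provided that the dual dynamics are preconditioned. The guarantee holds along the realized trajectory, tolerates training error, and does not need unbiased rollouts. Two questions remain open: the correct power of $m$, and whether the square-root bound can hold at all times at once.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We work in the units \eqref{eq:units}. The first three subsections treat one stage, conditionally on everything that precedes it. There we disable the stopping test and let the stage run for all $K$ epochs. The actual stage is an initial segment of this run. The last subsection joins the stages.

Since $\ell\ge2$ and $N\ge16mH\ell^2$, the definitions \eqref{eq:param} give $\tau\le N/(4m\ell^2)+1$, $HK\le\ell\sqrt{mHN}$ and $m\tau\ell^2\le\ell\sqrt{mHN}+m\ell^2$. Consequently
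\begin{equation}\label{eq:sizes}
\tau\le N/8,\qquad \tau\lfloor K/2\rfloor\ge N/3,\qquad 4\tau\le U\le3\ell\sqrt{mHN}+\eps N .
\end{equation}
Let $\calF_t$ be the history up to and including $s_t$. We abbreviate $f_t(u)\triangleq r_u(s_t,a_t)$ and $\gamma(u)\triangleq d(u)-D^\star\ge0$, and write $\mu_t$ for the multiplier in force at time $t$. Let $S_n,\Psi_n,M_n$ be the values of $S,\Psi,M$ after $n$ epochs, so that $\lam_n$ minimizes $S_n^\top u+\Psi_n(u)$ over $\Lambda$.

The test in line~\ref{line:test} splits the epochs into consecutive \emph{groups}. A group is \emph{closed} when the test succeeds. For a closed group $j$, define
\[
J_j\triangleq\sum_{k\in j}Y_k,\qquad Z_j(u)\triangleq\sum_{k\in j}Y_k(u-\lam_k),\qquad
Q_n(u)\triangleq\sum_{j\text{ closed within }n\text{ epochs}}\|Z_j(u)\| .
\]
The center $\nu_j$ minimizes $\|Z_j\|$ over $\Lambda$. From \eqref{eq:Y},
\begin{equation}\label{eq:Yfacts}
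\|e_t\|\le1,\qquad \|G_k\|\le\tau,\qquad\|Y_k\|\le\tau,\qquad Y_k+Y_k^\top=G_kG_k^\top/\tau .
\end{equation}
We will bound $R_n$ in terms of $Q_n$ deterministically, and $Q_n$ in terms of $R_n$ with high probability.

\subsection{Stability of the Dual Dynamics}

The first lemma applies the standard pinching argument to dyadic bands of singular values.

\begin{lemma}\label{lem:pinch}
Let $J$ be a real square matrix with $J+J^\top\succeq0$ and $\|J\|\le2^q\theta$, where $\theta>0$ and $q\ge0$ is an integer. Then $J+J^\top\preceq(q+1)(4|J|+2\theta I)$.
\end{lemma}
\begin{proof}
Write $v=\sum_{i=0}^qv_i$, where $v_0$ lies in the spectral subspace of $|J|$ for $[0,\theta]$ and $v_i$, $i\ge1$, in that for $(2^{i-1}\theta,2^i\theta]$. Since $A\triangleq J+J^\top\succeq0$, the Cauchy--Schwarz inequality gives $v^\top Av\le(q+1)\sum_iv_i^\top Av_i$. Moreover,
\[
v_i^\top Av_i\le2\|v_i\|\,\|Jv_i\|=2\|v_i\|\,\big\||J|v_i\big\|\le2^{i+1}\theta\|v_i\|^2 .
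\]
The right side is at most $4v_i^\top|J|v_i$ for $i\ge1$, and at most $2\theta\|v\|^2$ for $i=0$. The claim follows because $\sum_iv_i^\top|J|v_i=v^\top|J|v$.
\end{proof}

\begin{lemma}\label{lem:stab}
A stage has at most $m\ell$ groups. For all $n\le K$ and $u\in\Lambda$,
\[
R_n(u)\le\tfrac12Q_n(u)+7U,\qquad \|\nabla\Psi_n(u)\|\le Q_n(u)+U .
\]
\end{lemma}
\begin{proof}
\emph{Number of groups.} When a group closes,
\[
\det\big(M+\tfrac12|J|\big)\ge\det M\cdot\big(1+\tfrac12\tr(M^{-1}|J|)\big)\ge2\det M .
\]
Initially $\det M=\tau^m\ge1$, and always $\|M\|\le\tau+N/2\le T$. So at most $m\log_2T$ groups close, and there are at most $m\log_2T+1\le m\ell$ in all.

\emph{The regularizer.} The term $\psi_j$ added to $\Psi$ by group $j$ has gradient $\frac12|J_j|(u-\nu_j)$. For $u\in\Lambda$, the choice of $\nu_j$ gives
\[
\|\nabla\psi_j(u)\|=\tfrac12\|J_j(u-\nu_j)\|=\tfrac12\|Z_j(u)-Z_j(\nu_j)\|\le\|Z_j(u)\| .
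\]
Also $\psi_j(u)=\frac12\nabla\psi_j(u)^\top(u-\nu_j)\le\frac12\|Z_j(u)\|$. Summing over $j$,
\begin{equation}\label{eq:psi}
\|\nabla\Psi_n(u)\|\le\tau/2+Q_n(u),\qquad \Psi_n(u)\le\tau/8+\tfrac12Q_n(u).
\end{equation}
This proves the gradient bound.

\emph{The regret.} Let $\Phi_k\triangleq\min_{u\in\Lambda}\{S_k^\top u+\Psi_k(u)\}$, so that $\Phi_0=0$. By optimality of $\lam_k$, for $u\in\Lambda$,
\[
S_k^\top u+\Psi_k(u)\ge\Phi_k+\tfrac12(u-\lam_k)^\top M_k(u-\lam_k).
\]
Add $G_k^\top u$, use $\Psi_{k+1}\ge\Psi_k$, and minimize. This yields $\Phi_{k+1}\ge\Phi_k+G_k^\top\lam_k-\frac12G_k^\top M_k^{-1}G_k$. Summing over $k<n$ and using $\Phi_n\le S_n^\top u+\Psi_n(u)$,
\begin{equation}\label{eq:ftrl}
R_n(u)\le\Psi_n(u)+\tfrac12\sum_{k<K}G_k^\top M_k^{-1}G_k .
\end{equation}
Within a group, $M_k$ is a fixed matrix $M\succeq\tau I$. The last epoch of the group contributes at most $\tau$ to the sum. Let $J$ be the sum of $Y_k$ over its other epochs. Either $J=0$ or $J$ failed the test, so $\tr(M^{-1}|J|)<2$. Apply Lemma~\ref{lem:pinch} with $\theta=\tau/m$ and $q=\lceil\log_2(mT)\rceil\le\ell-1$. By \eqref{eq:Yfacts}, these epochs contribute
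\[
\tau\tr\big(M^{-1}(J+J^\top)\big)\le\tau\ell\Big(4\tr(M^{-1}|J|)+\frac{2\tau}m\tr M^{-1}\Big)\le10\tau\ell .
\]
The sum in \eqref{eq:ftrl} is thus at most $11m\tau\ell^2\le11U$. Combining this with \eqref{eq:psi} finishes the proof.
\end{proof}

\subsection{Rollouts with Slowly Varying Weights}

The next lemma takes the place of unbiasedness.

\begin{lemma}\label{lem:conc}
Let $x(s,a,\mu)\in[-1,1]$ be measurable. Suppose that for each $\mu\in\Lambda$ some measurable $h:\calS\to[0,H]$ satisfies $\E[x(s,a,\mu)+h(s')]\le h(s)$ for all $s$ when $a\sim\pi(s,\mu)$. Let $\alpha_t\in[0,1]$ be $\calF_t$-measurable, with $|\alpha_{t+1}-\alpha_t|\le1/\tau$ whenever $t$ and $t+1$ lie in the same epoch. Then, with probability at least $1-e^{-m\ell^2}$,
\[
\sum_{t<n\tau}\alpha_t\,x(s_t,a_t,\mu_t)\le5HK+m\tau\ell^2\qquad\text{for all }n\le K .
\]
\end{lemma}
\begin{proof}
We may take $h$ jointly measurable in $(s,\mu)$. Indeed, the iterates $h^0=0$, $h^{i+1}(s)=[\E(x+h^i(s'))]_+$ are jointly measurable, and they increase to a limit that is at most $h$ and satisfies the same inequality.

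Fix an epoch $k$ and let $h$ correspond to $\lam_k$. Put $\beta_t=\alpha_t/\tau$, $x_t=x(s_t,a_t,\lam_k)$ and $h_t=h(s_t)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, and $H\ge1$,
\[
(1+\beta_th_{t+1})e^{\beta_tx_t}\le1+\beta_t(x_t+h_{t+1})+3H/\tau^2 .
\]
Given $\calF_t$, the expectation of the right side is at most $(1+\beta_th_t)e^{3H/\tau^2}$. If $t+1$ is in the same epoch, then also $1+\beta_{t+1}h_{t+1}\le(1+\beta_th_{t+1})e^{H/\tau^2}$.

Define $W_t\triangleq(1+\beta_th_t)\exp\big(\sum_{t'=k\tau}^{t-1}\beta_{t'}x_{t'}\big)$ within the epoch, and define $W_{(k+1)\tau}$ in the same way without the first factor. The bounds above give $\E[W_{t+1}\mid\calF_t]\le e^{4H/\tau^2}W_t$ at each of the $\tau$ steps. Hence
\[
\E\Big[\exp\Big(\sum_{t=k\tau}^{(k+1)\tau-1}\beta_tx_t\Big)\,\Big|\,\calF_{k\tau}\Big]\le(1+H/\tau)e^{4H/\tau}\le e^{5H/\tau}.
\]
Therefore $\exp\big(\frac1\tau(\sum_{t<n\tau}\alpha_tx_t-5Hn)\big)$ is a nonnegative supermartingale in $n$ that starts at one. By Ville's inequality, it ever exceeds $e^{m\ell^2}$ with probability at most $e^{-m\ell^2}$.
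\end{proof}

\begin{lemma}\label{lem:self}
With probability at least $1-\delta/T$, for all $n\le K$ and all $u\in\Lambda$,
\begin{gather}
\sum_{t<n\tau}\big(d(\mu_t)-f_t(\mu_t)\big)\le10U,\qquad
\sum_{t<n\tau}\big(f_t(\lam^\star)-D^\star\big)\le10U,\label{eq:ab}\\
Q_n(u)\le R_n(u)+2N\gamma(u)+42U.\label{eq:self}
\end{gather}
\end{lemma}
\begin{proof}
For \eqref{eq:ab}, apply Lemma~\ref{lem:conc} twice with $\alpha_t=1$. First take $x=(d(\mu)-r_\mu-\eps)/2$ and $h=(H-h_\mu)/2$. Then take $x=(r_{\lam^\star}-D^\star-\eps)/2$ and $h=h_{\lam^\star,\mu}/2$. The hypotheses hold by \eqref{eq:low} and \eqref{eq:up}, and each sum is at most $\eps N+2(5HK+m\tau\ell^2)\le10U$.

For \eqref{eq:self}, first fix $u\in\Lambda$ and let
\[
y_t\triangleq g_t^\top(u-\mu_t)=f_t(u)-f_t(\mu_t)\in[-1,1],\qquad\text{so that}\qquad\sum_{t<n\tau}y_t=-R_n(u).
\]
Let $X_t$ be the sum of $e_{t'}y_{t'}$ over the times $t'<t$ that belong to the same group as $t$. The corresponding sum over a whole closed group $j$ is $Z_j(u)$.

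The function $\phi(X)\triangleq\sqrt{\|X\|^2+\tau^2}$ has a gradient of norm at most one, and this gradient is $(1/\tau)$-Lipschitz. Define
\[
\hat e_t\triangleq e_t-\frac{g_t}{2\tau},\qquad\alpha_t\triangleq\frac{1+\nabla\phi(X_t)^\top\hat e_t}{2}.
\]
Both $X_t$ and $\hat e_t$ are $\calF_t$-measurable, and $\|\hat e_t\|\le1$, so $\alpha_t\in[0,1]$. Within an epoch, each of $\nabla\phi(X_t)$ and $\hat e_t$ moves by at most $1/\tau$ per step. Hence so does $\alpha_t$, and these weights are admissible in Lemma~\ref{lem:conc}. Smoothness of $\phi$ gives
\[
\phi(X_t+e_ty_t)-\phi(X_t)\le\nabla\phi(X_t)^\top e_t\,y_t+\frac1{2\tau}\le(2\alpha_t-1)y_t+\frac1\tau .
\]
Sum over $t<n\tau$. The left side telescopes within each group. A closed group contributes $\phi(Z_j(u))-\tau\ge\|Z_j(u)\|-\tau$, and the open group contributes a nonnegative amount. By the group count in Lemma~\ref{lem:stab},
\begin{equation}\label{eq:tele}
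Q_n(u)\le m\ell\tau+K+R_n(u)+2\sum_{t<n\tau}\alpha_ty_t\le U+R_n(u)+2\sum_{t<n\tau}\alpha_ty_t .
\end{equation}
Now apply Lemma~\ref{lem:conc} with these weights and with
\[
x=\tfrac14\big(r_u-r_\mu-d(u)+d(\mu)-2\eps\big),\qquad h=\tfrac14\big(h_{u,\mu}+H-h_\mu\big).
\]
Its hypothesis is the difference of \eqref{eq:up} and \eqref{eq:low}. Since $d(u)-d(\mu_t)\le\gamma(u)$ and $0\le\alpha_t\le1$, we obtain
\[
\sum_{t<n\tau}\alpha_ty_t\le N\gamma(u)+2\eps N+4(5HK+m\tau\ell^2)\le N\gamma(u)+20U .
\]
With \eqref{eq:tele}, this gives \eqref{eq:self} at the fixed point $u$, with $41U$ in place of $42U$.

Apply this at each point of a $(1/N)$-net of $\Lambda$. By the volume bound, the net can be taken to have at most $(1+N)^m$ points. The functions $Q_n$, $R_n$ and $2N\gamma$ have Lipschitz constants at most $N$, $N$ and $2N$. Passing from the net to all of $\Lambda$ therefore costs at most $4\le U$. The total failure probability is at most
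\[
\big((1+N)^m+2\big)e^{-m\ell^2}\le(4T)^m\,2^{-2m\ell}\le\delta/T .\qedhere
\]
\end{proof}

\subsection{Guarantees for One Stage}

For a time interval $I$, define
\[
\calE(I)\triangleq\Big[|I|D^\star-\min_{u\in\Lambda}\sum_{t\in I}f_t(u)\Big]_++\Big[\sum_{t\in I}f_t(\lam^\star)-|I|D^\star\Big]_+ .
\]
This quantity is subadditive under concatenation of intervals, and $\calE(I)\le2|I|$.

\begin{proposition}\label{prop:stage}
The length $N'$ of the actual stage always satisfies $N'\ge N/3$. With probability at least $1-\delta/T$,
\[
\calE([0,N'))\le1620\,U,\qquad\sum_{t=1}^{N'}\calE([0,t))\le633\,NU .
\]
\end{proposition}
\begin{proof}
The first claim follows from the stopping rule and \eqref{eq:sizes}. For the rest, work on the event of Lemma~\ref{lem:self}. Combining \eqref{eq:self} with Lemma~\ref{lem:stab} gives, for all $n\le K$ and $u\in\Lambda$,
\begin{equation}\label{eq:closed}
Q_n(u)\le4N\gamma(u)+98U,\qquad R_n(u)\le2N\gamma(u)+56U .
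\end{equation}
We use this at two points. At $u=\lam^\star$ we have $\gamma(u)=0$, so \eqref{eq:ab} yields
\begin{equation}\label{eq:gaps}
\tau\sum_{k<K}\gamma(\lam_k)=\sum_{t<K\tau}\big(d(\mu_t)-f_t(\mu_t)\big)+R_K(\lam^\star)+\sum_{t<K\tau}\big(f_t(\lam^\star)-D^\star\big)\le76U .
\end{equation}
The second point is $\lam_n$ itself. Its optimality condition gives, for every $u\in\Lambda$,
\[
R_n(u)-R_n(\lam_n)=S_n^\top(\lam_n-u)\le\nabla\Psi_n(\lam_n)^\top(u-\lam_n)\le Q_n(\lam_n)+U,
\]
where the last step uses Lemma~\ref{lem:stab}. Maximizing over $u$ and applying \eqref{eq:closed} at $\lam_n$,
\begin{equation}\label{eq:Gamma}
\Gamma_n\le6N\gamma(\lam_n)+155U .
\end{equation}
There are $\lfloor K/2\rfloor$ integers $n$ with $K/2\le n<K$. By \eqref{eq:sizes} and \eqref{eq:gaps}, one of them has $N\gamma(\lam_n)\le228U$, and hence $\Gamma_n\le1523U$. The actual stage therefore stops with a certificate of at most $1600U$.

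For every $n\le K$, the first inequality in \eqref{eq:ab} and $d\ge D^\star$ imply
\[
\min_{u\in\Lambda}\sum_{t<n\tau}f_t(u)=\sum_{t<n\tau}f_t(\mu_t)-\Gamma_n\ge n\tau D^\star-10U-\Gamma_n .
\]
Together with the second inequality in \eqref{eq:ab}, this gives $\calE([0,n\tau))\le[\Gamma_n]_++20U$. The bound on $\calE([0,N'))$ follows.

Finally, if $n\tau<t\le(n+1)\tau$, then $\calE([0,t))\le[\Gamma_n]_++20U+2\tau$. By \eqref{eq:gaps} and \eqref{eq:Gamma}, $\tau\sum_{n<K}[\Gamma_n]_+\le611NU$. Summing over $t$ proves the last claim.
\end{proof}

\subsection{Feasibility and Optimality Guarantees}

Time is now counted from the start of execution. There are at most $T$ stages, so Proposition~\ref{prop:stage} holds for all of them with probability at least $1-\delta$. Stage $i=0,1,\dots$ begins with $N_i\le(2/3)^iT$ steps remaining. By \eqref{eq:sizes},
\[
\sum_iU_i\le17\ell\sqrt{mHT}+3\eps T .
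\]
The final segment has length at most $\min\{T,16mH\ell^2\}\le4\ell\sqrt{mHT}$. By subadditivity, both $\calE([0,T))$ and $\frac1T\sum_{t=1}^T\calE([0,t))$ are at most
\begin{equation}\label{eq:total}
(1620+633)\sum_iU_i+8\ell\sqrt{mHT}.
\end{equation}

It remains to pass from $\calE$ to regret and violation, by the usual exact penalty argument. Fix $t$, put $S=\sum_{t'<t}g_{t'}$, and let $E_1$ and $E_2$ be the two expressions inside the brackets of $\calE([0,t))$. Since $\min_{u\in\Lambda}u^\top S=-L\Vio(t)$,
\[
E_1=\Reg(t)+L\Vio(t).
\]
If $\Vio(t)>0$, the point $\lam^\star+\frac L2[-S]_+/\Vio(t)$ lies in $\Lambda$ by (A1). Using it in the minimum gives $\frac L2\Vio(t)\le E_1+E_2$. If $\Vio(t)=0$, the same inequality follows by using $\lam^\star$. Moreover, $-\Reg(t)=E_2-\lam^{\star\top}S\le E_2+\frac L2\Vio(t)$. Hence
\[
|\Reg(t)|+L\Vio(t)\le\max\{E_1,\ 3E_1+4E_2\}\le4\,\calE([0,t)).
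\]
Together with \eqref{eq:total}, this proves \eqref{eq:main}.\hfill$\square$

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
Theorem~\ref{thm:main} holds from any initial state, and $\sum_j\delta_j<\infty$. By the Borel--Cantelli lemma, almost surely \eqref{eq:main} holds in all but finitely many blocks. The bound for block $j$ is $O(j^{3/2}\log(j+1)+\eps_jj^2)=o(j^2)$. The quantity $|\Reg|+L\Vio$ is subadditive over intervals, and an unfinished block $j$ contributes $O(j^2)$. A time $T$ in block $j$ is of order $j^3$. Therefore $|\Reg(T)|+L\Vio(T)=o(T)$, which gives both claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
Tightening subtracts $\zeta\|\lam\|_1$ from both $r_\lam$ and $d(\lam)$, so (A3) persists with the same policies. Strict feasibility implies $C\sqrt m\le B$, so the new slack has norm at most $B+\zeta\sqrt m\le2B$. The new problem has margin $C/2$. By \eqref{eq:slater}, its dual minimizer has $1$-norm at most $4B_0/C\le L/2$. Thus (A1) holds, and the new dual value is at least $D^\star-\zeta L/2$.

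Theorem~\ref{thm:main} now applies with a bound of at most $2\Delta_T=\zeta LT$. The tightened violation is at most $\zeta T$, so the original violation is zero. The original regret is at most $2\Delta_T+\zeta LT/2=3\Delta_T$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:hyp}--\ref{prop:lower}}\label{app:prop}

\begin{proof}[Proof of Proposition~\ref{prop:hyp}]
For (i), shift each $h_\lam$ to have infimum zero and take $h_{\lam,\mu}=h_\lam$.

For (ii), let $x=r_\lam-V(\pi(\mu),\lam)$, so that $|x|\le b$. Let $w_n(s)$ be the expectation of $\sum_{t<n}x(s_t,a_t)$ under $\pi(\mu)$ from $s$, and put $h=\frac1{T_0}\sum_{n<T_0}w_n$. Then $|h|\le bT_0/2$. Since $\E[x+w_n(s')]=w_{n+1}(s)$,
\[
\E[x+h(s')]-h(s)=w_{T_0}(s)/T_0\in[-\eps,\eps].
\]
Now $V(\pi(\mu),\lam)\le d(\lam)$, with equality when $\lam=\mu$. So $h+bT_0/2$ satisfies \eqref{eq:up}, and for $\lam=\mu$ it satisfies \eqref{eq:low}.
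\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:acrl}]
Put $S(t)=\sum_{t'<t}a_{t'}$ and $X=[\Reg(T)]_++\Vio(T)$. Among the first $T$ steps, let $n_2$ count those with $|a|=2$ and let $n_{\rm sw}$ count the changes of state. Then $\Reg(T)=S(T)+\rho n_2+n_{\rm sw}$, so
\[
X\ge\rho n_2+n_{\rm sw}\qquad\text{and}\qquad X\ge-S(T).
\]

\emph{Case $\eta>2\rho$.} If $|\lam_k-1|\le\rho$, then $|\lam_{k+1}-1|>\rho$. Also $\lam_0=0$. Each epoch with $|a|=1$ is therefore immediately preceded by a full epoch with $|a|=2$. Hence $n_2\ge T/2$ and $X\ge T^{2/3}/2$.

\emph{Case $\eta\le2\rho$.} Now $\eta\le1/4$, and the projection in \eqref{eq:acrl} is never active. So $\lam(t)\triangleq-\eta S(t)/T_0$ equals $\lam_k$ at $t=kT_0$. Let $t_1$ be the first multiple of $T_0$ with $\lam(t_1)\ge1$, continuing the dynamics beyond $T$ if needed. All actions before $t_1$ are negative, and
\[
\lam(t)\in[1-2\eta,\,1+2\eta)\subset[1/2,\,3/2]\qquad\text{for }t\ge t_1 .
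\]
If $t_1\ge T$, then $-S(T)\ge T$. If $T/2\le t_1<T$, then $-S(T)\ge-S(t_1)/3\ge T/6$. Both bounds exceed $T^{2/3}/4$.

If $t_1<T/2$, then $-S(T)\ge T_0/(2\eta)\ge T_0/(4\rho)$. Each epoch moves the multiplier by at least $\eta$ toward the other side of $1$. The state thus changes at step $t_1$ and then at least once every two epochs, so $n_{\rm sw}\ge T/(4T_0)$. Multiplying the two bounds gives $X^2\ge T/(16\rho)=T^{4/3}/16$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(i) The state is $(\xi,j)\in\{\pm1\}\times\{1,\dots,n\}$, initially $(-1,n)$. The counter $j$ decreases by one at each step. From $j=1$ it returns to $n$, and $\xi$ is redrawn uniformly. The actions are $a\in\{0,1\}$, with $r_0=-a$, $r_1=\xi+a$ and $c_1=0$. The Bellman equation is solved by $d(\lam)=[\lam-1]_+$ and $h_\lam=\lam\xi j$. By Proposition~\ref{prop:hyp}, greedy policies satisfy the hypotheses with $\lam^\star=0$, $b=6$ and $H=6n$. Always playing $1$ is strictly feasible, and always playing $0$ shows that $P^\star=D^\star=0$.

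For every policy, $\Reg(T)+\Vio(T)\ge-\sum_{t<T}\xi_t$. Randomizing the first sign can only decrease this sum, and turns it into a Rademacher sum $W$ with $\E W^2\ge n^2\lfloor T/n\rfloor\ge nT/2$ and $\E W^4\le3(\E W^2)^2$. The Paley--Zygmund inequality gives $\mathbb P(W^2\ge\E W^2/4)\ge3/16$. By symmetry, $W\ge\sqrt{nT/8}\ge\sqrt{nT}/3$ with probability at least $3/32$.

(ii) There are $m$ regions. In a region, the agent may stay or begin a trip to any region, which passes through $n$ transit states. Let $r_i$ be the indicator of region $i$, and let $r_0=\sum_{i\ge1}r_i$ and $c_i=1/(2m)$. Then $\|g\|\le1$ and $b=4$. The MDP is communicating with diameter at most $2n+1$. In a finite communicating MDP, the Bellman equation has a solution whose span is at most the diameter times the span of the reward \cite{puterman,regal}. So greedy policies satisfy (A3) with $H=12n$. Here $d(\lam)=1+\max_i\lam_i-\|\lam\|_1/(2m)$, whence $\lam^\star=0$ and $D^\star=1$. A policy that leaves with small probability for a uniformly chosen region is strictly feasible, and its value tends to one with that probability tending to zero. Thus $P^\star=1$.

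The regret equals the time spent in transit. A trajectory that visits more than $m/2$ regions has $\Reg(T)\ge(m/2-1)n\ge mn/4$. Any other trajectory misses at least $m/2$ regions, and so has $\Vio(T)\ge\sqrt{m/2}\cdot T/(2m)\ge T/(4\sqrt m)$.
\end{proof}

\end{document}
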